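\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{proposition}[theorem]{\bf Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\GSE}{\mathrm{GSE}}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{On the accuracy of the replica symmetric ground state energy in the spherical vector $p$-spin model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $m$ copies of a spherical spin glass with overlap matrix $Q$, the replica symmetric ansatz predicts the ground state energy $\tr(Q^{1/2}(\xi'(Q)+\vec h\vec h^T)Q^{1/2})^{1/2}$. We ask how wrong this can be. Suppose that $\xi''(Q)\odot Q\le(p-1)(\xi'(Q)+\vec h\vec h^T)$ for some $p\ge3$, as is the case when no interaction has degree above $p$. We prove that the true value lies between $c_p$ and $1$ times the prediction, where $c_p$ is explicit and depends only on $p$. For integer $p$ the constant is optimal and equals $E_0(p)/\sqrt p$, with $E_0(p)$ the ground state energy of the scalar pure $p$-spin model. We also determine the cases of equality. As a consequence, the asymptotic Gaussian width of the orthogonal orbit of a fixed symmetric tensor of order $p\ge3$ is between $E_0(p)$ and $\sqrt p$ times the nuclear norm of its flattening.
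\end{abstract}

\section{The spherical model with vector spins and its replica symmetric value}

Spherical spin glasses are among the few high-dimensional random landscapes whose maximum is known exactly. With one spin component, the free energy is given by the formula of Crisanti and Sommers \cite{CS}, proved in \cite{Tal,WKC}, and the ground state energy by its zero temperature version \cite{ChenSen,JT}. For the pure $p$-spin model the answer is an explicit number $E_0(p)$; see also \cite{ABC}.

Several copies with prescribed mutual overlaps form a model with vector spins. Panchenko and Talagrand \cite{PT} bounded its free energy, Ko \cite{Ko1,Ko2} identified the limit, and Auffinger and Zhou \cite{AZ} passed to zero temperature. H.-B.~Chen \cite{HBC} has recently found the free energy without any convexity assumption. All these formulas optimize over monotone paths of matrices which need not commute, and they are hard to evaluate. There is, however, a closed expression in \cite[Propositions 7 and 20]{AZ}. In the notation recalled below, if
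\begin{equation}\label{eq:AZ}
\xi''(Q)\odot Q\le\xi'(Q)+\vec h\vec h^T,
\end{equation}
as happens for the multi-dimensional SK model, then the model is replica symmetric at zero temperature and its ground state energy is\footnote{Proposition 7 of \cite{AZ} displays the sum of the entries of this matrix. Evaluating the functional at the minimizer given there yields the trace.}
\begin{equation}\label{eq:RSQ}
\RS(Q)=\tr\Big[\big(Q^{1/2}(\xi'(Q)+\vec h\vec h^T)Q^{1/2}\big)^{1/2}\Big].
\end{equation}

The expression \eqref{eq:RSQ} makes sense for every model. How far is it from the truth when \eqref{eq:AZ} fails? One might expect the error to grow with the number of copies, since each new constraint is a new source of frustration. We show that it does not. If \eqref{eq:AZ} holds up to a factor $p-1$, where $p\ge3$ is an integer, then the relative error is at most that of a \emph{single} copy of the pure $p$-spin model. For instance, with interactions of degree at most $4$, the ground state energy lies in $[0.897\,\RS(Q),\RS(Q)]$ for every number of copies, every constraint, and all coefficients and external fields. The inequality is stated in Section \ref{sec:main} and its cases of equality in Section \ref{sec:eq}.

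The closest earlier result known to us is due to Bates and Sohn \cite{BS}, who extended an inequality of Issa \cite{Issa}. They bound the free energy of a \emph{balanced} multi-species model from below by that of a scalar model, at every temperature. Chen and Mourrat \cite{CM} proved that this is an equality for spherical spins. In those works the covariance depends on one scalar overlap per species, and the comparison rests on a pointwise inequality between two covariances. For matrix overlaps the natural comparison function is $\tr R^p$, which is not a covariance when $p\ge3$ because its gradient is not monotone. We argue instead from the critical point equations. Our argument is confined to zero temperature, but it needs no balance, commutativity or convexity.

We now describe the model. We write $\la X,Y\ra=\tr(X^TY)$, $|X|$ for the determinant, and $X\odot Y$ and $X^{\circ k}$ for entrywise products and powers. Symmetric matrices are compared in the positive semidefinite order. Fix $m\ge1$, a field $\vec h\in\R^m$, vectors $\vec\beta_k\in\R^m$ with $\sum_{k\ge2}2^k\|\vec\beta_k\|^2<\infty$, and an $m\times m$ matrix $Q\ge0$ with unit diagonal. We allow odd degrees, coefficients of either sign, and singular $Q$. For $\vec\sigma=(\sigma_i(j))\in\R^{m\times N}$, let
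\[
H_N(\vec\sigma)=\sum_{j\le m}\Big(\vec h(j)\sum_{i\le N}\sigma_i(j)+\sum_{k\ge2}\frac{\vec\beta_k(j)}{N^{(k-1)/2}}\sum_{i_1,\dots,i_k\le N}g_{i_1,\dots,i_k}\sigma_{i_1}(j)\cdots\sigma_{i_k}(j)\Big),
\]
where the $g_{i_1,\dots,i_k}$ are independent standard Gaussians. Put $\xi(R)=\sum_{k\ge2}\vec\beta_k\vec\beta_k^T\odot R^{\circ k}$, let $\xi'$ and $\xi''$ be its entrywise derivatives, and set
\[
\GSE(Q)=\lim_{N\to\infty}\frac1N\E\max\big\{H_N(\vec\sigma):\ \vec\sigma\vec\sigma^T=NQ\big\}.
\]
In \cite{AZ} the constraint holds up to an error that is then sent to zero. This gives the same limit, by the modulus of continuity in Section \ref{sec:formula} applied to each copy.

It is convenient to normalize the constraint and enlarge the class of models. A \emph{mixture} on $\R^d$ is a function
\[
\zeta(R)=\sum_{k\ge1}\zeta_k(R),\qquad\zeta_k(R)=\la C_k,R^{\otimes k}\ra,\qquad\zeta(2I)<\infty,
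\]
where $C_k\ge0$ is an operator on $(\R^d)^{\otimes k}$. By averaging, which does not change $\zeta$, we always take $C_k$ to commute with permutations of the tensor factors. Let $\mathbb U_N=\{u\in\R^{d\times N}:uu^T=NI\}$, write $u_i$ for the columns of $u$, and define
\begin{equation}\label{eq:Hzeta}
H_N^\zeta(u)=\sum_{k\ge1}N^{-(k-1)/2}\sum_{i_1,\dots,i_k\le N}\la\gamma_{i_1,\dots,i_k},u_{i_1}\otimes\cdots\otimes u_{i_k}\ra,
\end{equation}
where the $\gamma_{i_1,\dots,i_k}$ are independent centered Gaussian vectors with covariance $C_k$. This process has covariance $N\zeta(uu'^T/N)$. Set
\[
\GSE(\zeta)=\lim_{N\to\infty}\frac1N\E\max_{u\in\mathbb U_N}H_N^\zeta(u).
\]
On symmetric matrices,
\begin{align*}
\la\nabla\zeta(R),D\ra&=\sum_{k\ge1}k\,\la C_k,D\otimes R^{\otimes(k-1)}\ra,\\
\nabla^2\zeta(R)[D,D']&=\sum_{k\ge2}k(k-1)\la C_k,D\otimes D'\otimes R^{\otimes(k-2)}\ra.
\end{align*}
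Hence, for $0\le R\le R'\le I$ and $D\ge0$,
\begin{equation}\label{eq:mono}
0\le\nabla\zeta(R)\le\nabla\zeta(R'),\qquad\nabla^2\zeta(R)[D,D]\le\nabla^2\zeta(R')[D,D].
\end{equation}
With $A^{(k)}=\nabla\zeta_k(I)\ge0$, we define
\[
A=\sum_{k\ge1}A^{(k)},\qquad B=\sum_{k\ge1}(k-1)A^{(k)},\qquad\RS(\zeta)=\tr A^{1/2}.
\]

To recover the constrained copies, write $Q=VV^T$, where $V$ has $d=\operatorname{rank}Q$ columns and rows $v_1,\dots,v_m$. The admissible configurations are $\vec\sigma=Vu$ with $u\in\mathbb U_N$. By rotation invariance and the law of large numbers, the vector $(1,\dots,1)$ in the field term may be replaced by a standard Gaussian vector. Thus $\GSE(Q)=\GSE(\zeta)$, where $C_k=T_kT_k^T$, $T_1=V^T\vec h$, and $T_k=\sum_j\vec\beta_k(j)v_j^{\otimes k}$ for $k\ge2$. For this mixture,
\begin{equation}\label{eq:dict}
A=V^T\big(\xi'(Q)+\vec h\vec h^T\big)V,\qquad B=V^T\big(\xi''(Q)\odot Q\big)V,\qquad\RS(\zeta)=\RS(Q).
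\end{equation}

\begin{remark}\label{rem:kernel}
For $\zeta\ne0$ there is no loss in assuming $A>0$. If $Av=0$, then $\la C_k,vv^T\otimes I^{\otimes(k-1)}\ra=0$ for every $k$. By symmetry, the range of $C_k$ lies in $(\operatorname{ran}A)^{\otimes k}$. So \eqref{eq:Hzeta} depends only on the projections of the $u_i$ onto $\operatorname{ran}A$, and restricting to this subspace changes neither $\GSE$ nor $\RS$.
\end{remark}

We use the Crisanti--Sommers formula in discrete form. A \emph{grid} $\mathbf x$ is a sequence $0=x_0<x_1<\dots<x_r$ with $r\ge1$. Let $\mathscr K(\mathbf x)$ be the set of tuples $(L,Q_1,\dots,Q_{r-1})$ of symmetric matrices such that
\[
L>0,\qquad0=Q_0\le Q_1\le\dots\le Q_{r-1}\le Q_r=I.
\]
Put $\Delta_j=Q_j-Q_{j-1}$ and $L_j=L+\sum_{i>j}x_i\Delta_i$, so that $L_0\ge\dots\ge L_r=L$. The energy and entropy terms are
\begin{equation}\label{eq:ES}
\cE(\zeta)=\la\nabla\zeta(I),L\ra+\sum_{j=1}^rx_j\big(\zeta(Q_j)-\zeta(Q_{j-1})\big),\qquad
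\cS=\sum_{j=1}^r\frac1{x_j}\log\frac{|L_{j-1}|}{|L_j|}.
\end{equation}
Both are nonnegative. The first is linear in $\zeta$, and we use the same notation for smooth functions that are not mixtures.

\begin{theorem}[\cite{AZ,Ko2,HBC}]\label{thm:formula}
For every mixture $\zeta$, the limit $\GSE(\zeta)$ exists and
\[
\GSE(\zeta)=\frac12\inf_{\mathbf x}\inf_{\mathscr K(\mathbf x)}\big(\cE(\zeta)+\cS\big).
\]
\end{theorem}

For the models of \cite{AZ}, this is Theorem 6 of that paper written for step functions; the matrix called $L$ there is our $L_0$. In Section \ref{sec:formula} we derive the general statement from the free energy formula of \cite{HBC}.

\section{The replica symmetric approximation at zero temperature}\label{sec:main}

For real $p>2$, define $c_p>0$ by
\[
c_p^2=\min_{z>0}\Big(1+\frac zp\Big)\frac{\log(1+z)}z.
\]
For example, $c_3=0.956\ldots$ and $c_4=0.897\ldots$. For integer $p\ge3$ one has $\sqrt p\,c_p=E_0(p)$; see \cite{ChenSen}, or take $d=1$ in Theorem \ref{thm:lowereq} below. Our main result is the following.

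\begin{theorem}\label{thm:main}
Let $p\ge3$ be real and let $\zeta$ be a mixture with
\begin{equation}\label{eq:hyp}
B\le(p-1)A.
\end{equation}
Then
\[
c_p\,\RS(\zeta)\le\GSE(\zeta)\le\RS(\zeta).
\]
In particular, if $\xi''(Q)\odot Q\le(p-1)(\xi'(Q)+\vec h\vec h^T)$, then $c_p\,\RS(Q)\le\GSE(Q)\le\RS(Q)$.
\end{theorem}

\begin{remark}
Condition \eqref{eq:hyp} holds whenever $\zeta_k=0$ for all $k>p$. Every mixture satisfies it for some $p$, since $\ker A\subset\ker B$. For integer $p$, the mixture $\zeta(t)=t^p$ on $\R$ shows that $c_p$ cannot be increased. The restriction $p\ge3$ enters only in Lemma \ref{lem:scalar}(iii). If \eqref{eq:hyp} holds with $2<p<3$, the theorem gives the constant $c_3$, and we do not know whether $c_p$ is valid.
\end{remark}

\begin{remark}
The upper bound is the usual replica symmetric bound. For $d=1$ the lower bound is also simple: Jensen's inequality gives $\zeta'(t)\ge At^{p-1}$ on $[0,1]$, which reduces the problem to a pure power. The point of the theorem is that the same constant works in every dimension.
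\end{remark}

\subsection{Example: orbits of symmetric tensors}

Let $T\in(\R^d)^{\otimes p}$ be symmetric and let $\mathbf g\in(\R^N)^{\otimes p}$ have independent standard Gaussian entries. The asymptotic Gaussian width of the orbit of $T$ is
\[
w(T)=\lim_{N\to\infty}\frac1{\sqrt N}\,\E\max_U\la\mathbf g,U^{\otimes p}T\ra,
\]
where $U$ ranges over linear isometries $\R^d\to\R^N$. Let $T^\flat$ be $T$ viewed as a $d\times d^{p-1}$ matrix, and let $\|T^\flat\|_*$ be the sum of its singular values. Call $T$ \emph{isotropic on a subspace} $\mathcal V$ if $T\in\mathcal V^{\otimes p}$ and $T^\flat(T^\flat)^T$ is a multiple of the projection onto $\mathcal V$.

\begin{proposition}\label{prop:tensor}
For all integers $p\ge3$ and $d\ge1$, and every symmetric $T\in(\R^d)^{\otimes p}$,
\[
E_0(p)\,\|T^\flat\|_*\le w(T)\le\sqrt p\,\|T^\flat\|_*.
\]
Both constants are the best possible ones that do not depend on $d$. Equality holds on the left if and only if $T$ is a sum of tensors that are isotropic on mutually orthogonal subspaces.
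\end{proposition}

The proof is given at the end of Section \ref{sec:eq}. For $p=3$ the two constants are approximately $1.657$ and $1.732$, so one singular value decomposition determines $w(T)$ to within five percent.

\subsection{Example: copies of the pure $p$-spin model}

Let $p\ge3$, $\vec h=0$, $\vec\beta_p=(1,\dots,1)$, and $\vec\beta_k=0$ for $k\ne p$. Then $\GSE(Q)=w(\sum_jv_j^{\otimes p})$. For two copies at overlap $q\in[-1,1]$, Proposition \ref{prop:tensor} reads
\[
E_0(p)\le\frac{\GSE(Q)}{\sqrt{(1+q)(1+q^{p-1})}+\sqrt{(1-q)(1-q^{p-1})}}\le\sqrt p.
\]
Suppose next that $v_1,\dots,v_m$ are permuted by an orthogonal group acting irreducibly on $\R^d$. The eigenspaces of $A$ are invariant, so the tensor is isotropic on $\R^d$, and we obtain the exact value
\[
\GSE(Q)=E_0(p)\Big(\operatorname{rank}Q\cdot\sum_{i,j\le m}Q_{ij}^p\Big)^{1/2}.
\]
For $m\ge2$ copies at the vertices of a centered regular simplex, this equals
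\[
E_0(p)\sqrt{m(m-1)\big(1+(-1)^p(m-1)^{1-p}\big)}.
\]

\subsection{Proof of Theorem \ref{thm:main}}

We prove the lower bound on each grid separately. The critical point equations express a derivative of the energy in terms of $L$ alone. The entropy is bounded below in terms of the two end matrices $L$ and $L_0$. Together these give a differential inequality as the constraint is dilated from $0$ to $I$.

Equations of the form \eqref{eq:crit} below appear in \cite{Tal,Ko2,AZ}. As Ko points out in \cite{Ko2}, the increments $\Delta_j$ of a minimizer may be singular, so that a direct variation gives only inequalities. We show that the equations hold nonetheless.

\begin{lemma}\label{lem:crit}
Assume $A>0$ and fix a grid $\mathbf x$. The minimum of $\cE(\zeta)+\cS$ on $\mathscr K(\mathbf x)$ is attained, and every minimizer satisfies
\begin{gather}
\nabla\zeta(Q_j)=G_j:=\sum_{i=1}^j\frac{L_i^{-1}-L_{i-1}^{-1}}{x_i},\qquad1\le j\le r,\label{eq:crit}\\
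\sum_{j=1}^rx_j\big(\nabla\zeta(Q_j)Q_j-\nabla\zeta(Q_{j-1})Q_{j-1}\big)=L^{-1}-AL.\label{eq:noether}
\end{gather}
\end{lemma}

\begin{proof}
Since $L_0\ge L+x_1I$,
\begin{equation}\label{eq:coercive}
\cE(\zeta)\ge\la A,L\ra,\qquad\cS\ge\frac1{x_r}\log\frac{|L_0|}{|L|}\ge\frac1{x_r}\log|I+x_1L^{-1}|.
\end{equation}
So the sublevel sets are compact and a minimizer exists. Set $G_0=0$ and $F_j=\nabla\zeta(Q_j)-G_j$ for $0\le j\le r$. Note that $F_0\ge0$ and
\begin{equation}\label{eq:dG}
G_j-G_{j-1}=L_j^{-1}\Delta_jL_{j-1}^{-1}=L_{j-1}^{-1}\Delta_jL_j^{-1}.
\end{equation}
Adding $X$ to $Q_j$ adds $-x_{j+1}X$ to $L_j$ and $-(x_{j+1}-x_j)X$ to each $L_i$ with $i<j$. Differentiating \eqref{eq:ES}, we find
\[
\partial_L(\cE(\zeta)+\cS)=F_r,\qquad\partial_{Q_j}(\cE(\zeta)+\cS)=-(x_{j+1}-x_j)F_j\quad(1\le j<r).
\]
Thus $F_r=0$ at a minimizer. The constraints $\Delta_j\ge0$ are affine and can all be satisfied strictly, so there are Lagrange multipliers $\mu_1,\dots,\mu_r\ge0$ with
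\[
\mu_j\Delta_j=\Delta_j\mu_j=0\quad(1\le j\le r),\qquad\mu_{j+1}-\mu_j=(x_{j+1}-x_j)F_j\quad(1\le j<r).
\]
Define $P_j=L_j\mu_jL_j=L_{j-1}\mu_jL_{j-1}\ge0$. By \eqref{eq:dG},
\[
\la G_j-G_{j-1},P_j\ra=\tr(L_j^{-1}\Delta_j\mu_jL_{j-1})=0,
\]
and therefore \eqref{eq:mono} gives $\la F_j,P_j\ra\ge\la F_{j-1},P_j\ra$. Also, for $1\le j<r$,
\begin{equation}\label{eq:gap}
\la F_j,P_{j+1}-P_j\ra=(x_{j+1}-x_j)\tr(F_jL_jF_jL_j)\ge0.
\end{equation}
Consequently
\[
0\le\la F_0,P_1\ra\le\la F_1,P_1\ra\le\la F_1,P_2\ra\le\dots\le\la F_r,P_r\ra=0.
\]
So \eqref{eq:gap} vanishes, and $F_j=0$ because $L_j>0$. This proves \eqref{eq:crit}.

For \eqref{eq:noether}, we use $(G_j-G_{j-1})L_j=L_{j-1}^{-1}\Delta_j$ to write
\begin{align*}
x_j(G_jQ_j-G_{j-1}Q_{j-1})&=(L_j^{-1}-L_{j-1}^{-1})Q_j+G_{j-1}(L_{j-1}-L_j)\\
&=(L_j^{-1}Q_j-G_jL_j)-(L_{j-1}^{-1}Q_{j-1}-G_{j-1}L_{j-1}).
\end{align*}
Now sum over $j$ and use $Q_0=G_0=0$, $Q_r=I$ and $G_r=A$.
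\end{proof}

The constant $c_p$ comes from the following functions of $z\ge0$:
\[
a(z)=\int_0^1\frac{s\,ds}{1+sz},\qquad e(z)=\int_0^1\frac{(1-s)\,ds}{1+sz},\qquad b(z)=(1+z)e(z),
\]
\[
\Theta(z)=\Big(a(z)+\frac1p\Big)\Big(b(z)+1-\frac1p\Big).
\]
Since $e$ decreases strictly from $1/2$ to $0$, there is a unique $z_p>0$ with $e(z_p)=1/p$.

\begin{lemma}\label{lem:scalar}
Let $p\ge3$.
\begin{enumerate}
\item[(i)] For $z\ge0$ and $y\ge1$, we have $\log y\le a(z)(y-1)+b(z)(1-1/y)$, with equality at $y=1$ and at $y=1+z$.
\item[(ii)] The function $\Theta$ is strictly decreasing on $[0,z_p]$ and strictly increasing on $[z_p,\infty)$. Moreover, $\Theta(z_p)=c_p^2$ and $c_p=\sqrt{1+z_p}\,(a(z_p)+1/p)$.
\item[(iii)] There is $\kappa>p+1$ such that $4p\,b(z)(pa(z)+1)\ge c_p^2\kappa^2$ for all $z\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda(z)=z^{-1}\log(1+z)$, with $\lambda(0)=1$. From the definitions,
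\begin{equation}\label{eq:ids}
a+e=\lambda,\qquad(1+z)a+e=1,\qquad1+ze=(1+z)\lambda.
\end{equation}

(i) Let $\chi(y)$ be the right side minus the left side, so that $y^2\chi'(y)=ay^2-y+b$. By \eqref{eq:ids}, $\chi(1)=\chi(1+z)=\chi'(1+z)=0$. If $z>0$, Rolle's theorem places the other root of the quadratic in $(1,1+z)$. So $\chi$ increases from $0$, decreases back to $0$ at $1+z$, and then increases. If $z=0$, the quadratic is $(y-1)^2/2$.

(ii) Put $f=(1+z/p)\lambda$ and $\delta=e-1/p$. By \eqref{eq:ids},
\begin{equation}\label{eq:factors}
a+\frac1p=\lambda-\delta,\qquad b+1-\frac1p=(1+z)\lambda+\delta,\qquad(1+z)\lambda-z\delta=1+\frac zp.
\end{equation}
Hence $\Theta=f-\delta^2$. Since $\lambda'=-e/(1+z)$, we get
\[
f'=-\frac\delta{1+z},\qquad\Theta'=-\delta\Big(\frac1{1+z}+2e'\Big).
\]
The last bracket is positive, because $s(1+z)<1+sz$ for $s<1$ and so
\[
-(1+z)e'(z)=\int_0^1\frac{(1-s)\,s(1+z)}{(1+sz)^2}\,ds<e(z)\le\frac12.
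\]
Thus $f'$ and $\Theta'$ both have the sign of $z-z_p$, and $\Theta(z_p)=f(z_p)=\min f=c_p^2$. The last assertion follows from \eqref{eq:factors} with $\delta=0$.

(iii) We have $b\ge1/2$. Also $e\ge a$, so $a+b=1+z(e-a)\ge1$. If $b\le(p+1)/(2p)$, then
\[
4pb(pa+1)\ge4pb(p+1-pb)\ge p(p+2)\ge\frac{15}{16}(p+1)^2,
\]
whereas $c_p^2\le f(1)\le\frac43\log2<\frac{15}{16}$. If $b\ge(p+1)/(2p)$, then by (ii)
\[
4pb(pa+1)=4p^2\Theta\,\frac{pb}{pb+p-1}\ge c_p^2\,\frac{4p^2(p+1)}{3p-1}.
\]
The last fraction exceeds $(p+1)^2$, since $4p^2-(3p-1)(p+1)=(p-1)^2$.
\end{proof}

For a point of $\mathscr K(\mathbf x)$, define
\begin{equation}\label{eq:frame}
Z_j=L^{-1/2}L_jL^{-1/2}\ge I,\qquad\mathbf a=a(Z_0-I),\qquad\mathbf b=b(Z_0-I),\qquad Y=L^{1/2}AL^{1/2},
\end{equation}
where $a$ and $b$ act by functional calculus. The next estimate removes all the intermediate matrices of the path.

\begin{lemma}\label{lem:entropy}
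At every minimizer in Lemma \ref{lem:crit}, $\cS\ge\la\mathbf a,L^{-1}\ra+\la\mathbf b,Y\ra$.
\end{lemma}

\begin{proof}
For $Z\ge I$, let
\[
\Psi(Z)=\la\mathbf a,Z-I\ra+\la\mathbf b,I-Z^{-1}\ra-\log|Z|.
\]
We expand in two eigenbases, as in the proof of Klein's trace inequality. If $Z_0-I=\sum_iz_i\phi_i\phi_i^T$ and $Z=\sum_ly_l\omega_l\omega_l^T$ with $(\phi_i)$ and $(\omega_l)$ orthonormal bases, then
\[
\Psi(Z)=\sum_{i,l}\la\phi_i,\omega_l\ra^2\Big(a(z_i)(y_l-1)+b(z_i)\big(1-y_l^{-1}\big)-\log y_l\Big).
\]
By Lemma \ref{lem:scalar}(i), $\Psi\ge0$ and $\Psi(Z_0)=\Psi(I)=0$. The relations $\sum_j\Delta_j=I$ and $G_r=A$ read
\[
L^{-1}=\sum_{j=1}^r\frac{Z_{j-1}-Z_j}{x_j},\qquad Y=\sum_{j=1}^r\frac{Z_j^{-1}-Z_{j-1}^{-1}}{x_j}.
\]
Since $Z_r=I$, summation by parts gives
\[
\cS-\la\mathbf a,L^{-1}\ra-\la\mathbf b,Y\ra=\sum_{j=1}^r\frac{\Psi(Z_j)-\Psi(Z_{j-1})}{x_j}=\sum_{j=1}^{r-1}\Big(\frac1{x_j}-\frac1{x_{j+1}}\Big)\Psi(Z_j)\ge0.\qedhere
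\]
\end{proof}

Write $\zeta^\#(R)=\sum_kk\zeta_k(R)=\la\nabla\zeta(R),R\ra$, and let $\varepsilon_p=(\kappa-p-1)/(p-1)>0$.

\begin{lemma}\label{lem:key}
Assume $p\ge3$, $A>0$ and \eqref{eq:hyp}. At every minimizer in Lemma \ref{lem:crit},
\[
\cE(\zeta^\#)+p\,\cS\ge c_p\big\la(p+1)A+B,A^{-1/2}\big\ra+c_p\varepsilon_p\big\la(p-1)A-B,A^{-1/2}\big\ra.
\]
\end{lemma}

\begin{proof}
Since $\nabla\zeta^\#(I)=A+B$, the trace of \eqref{eq:noether} gives
\[
\cE(\zeta^\#)=\tr L^{-1}+\la B,L\ra.
\]
Define
\[
Y_1=\frac{L^{1/2}BL^{1/2}}{p-1},\qquad Y_0=Y-Y_1,\qquad J=L^{-1/2}A^{-1/2}L^{-1/2},\qquad K=p\mathbf a+I.
\]
Then $Y_1\ge0$, $Y_0\ge0$ by \eqref{eq:hyp}, and $L^{-1}=JYJ$. Lemma \ref{lem:entropy} yields
\begin{equation}\label{eq:split}
\cE(\zeta^\#)+p\,\cS\ge\big\la Y_0,\,JKJ+p\mathbf b\big\ra+\big\la Y_1,\,JKJ+p\mathbf b+(p-1)I\big\ra.
\end{equation}
For any real $\tau$,
\begin{equation}\label{eq:square}
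JKJ+\tau^2K^{-1}-2\tau J=(J-\tau K^{-1})K(J-\tau K^{-1})\ge0.
\end{equation}
The matrices $K$ and $\mathbf b$ are both functions of $Z_0$. So parts (iii) and (ii) of Lemma \ref{lem:scalar} give
\[
p\mathbf b\ge(c_p\kappa/2)^2K^{-1},\qquad p\mathbf b+(p-1)I\ge(pc_p)^2K^{-1}.
\]
By \eqref{eq:square}, the right side of \eqref{eq:split} is at least $c_p\kappa\la Y_0,J\ra+2pc_p\la Y_1,J\ra$. This is the stated bound, because
\[
\la Y_0,J\ra=\frac{\la(p-1)A-B,A^{-1/2}\ra}{p-1},\qquad\la Y_1,J\ra=\frac{\la B,A^{-1/2}\ra}{p-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Remark \ref{rem:kernel} we may assume $A>0$. For the upper bound, take $r=1$ and $L=A^{-1/2}$ in Theorem \ref{thm:formula} and let $x_1\to0$.

For the lower bound, let $\zeta^t(R)=t^{-p}\zeta(tR)$ for $0<t\le1$. The matrices attached to this mixture are
\[
A_t=\sum_kt^{k-p}A^{(k)}>0,\qquad B_t=\sum_k(k-1)t^{k-p}A^{(k)}.
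\]
Since $(p-k)(t^{k-p}-1)\ge0$ for every $k$,
\begin{equation}\label{eq:hypt}
(p-1)A_t-B_t=\sum_k(p-k)t^{k-p}A^{(k)}\ge(p-1)A-B\ge0.
\end{equation}
So Lemma \ref{lem:key} applies to $\zeta^t$. Fix a grid $\mathbf x$ and set
\[
\varphi(t)=t^p\min_{\mathscr K(\mathbf x)}\big(\cE(\zeta^t)+\cS\big)=\min_{\mathscr K(\mathbf x)}\Big(\sum_kt^k\cE(\zeta_k)+t^p\cS\Big),\qquad\psi(t)=2t^p\tr A_t^{1/2}.
\]
By \eqref{eq:coercive}, the minimizers stay in a compact set while $t$ is bounded away from $0$. Hence $\varphi$ is locally Lipschitz on $(0,1]$. At a point of differentiability, the expression being minimized, frozen at a minimizer, touches $\varphi$ from above. Therefore, at that minimizer,
\[
t\varphi'(t)=t^p\big(\cE((\zeta^t)^\#)+p\,\cS\big).
\]
On the other hand, $t\,\partial_tA_t=B_t-(p-1)A_t$, so
\[
t\psi'(t)=t^p\big\la(p+1)A_t+B_t,A_t^{-1/2}\big\ra.
\]
We apply Lemma \ref{lem:key}, integrate over $[t_0,1]$, and let $t_0\to0$. Since $\varphi(t_0)\ge0$ and $\psi(t_0)\le2t_0^{p/2}\tr A^{1/2}$,
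\[
\varphi(1)\ge c_p\psi(1)+c_p\varepsilon_p\int_0^1t^{p-1}\big\la(p-1)A_t-B_t,A_t^{-1/2}\big\ra\,dt.
\]
The right side does not depend on the grid, so Theorem \ref{thm:formula} gives
\begin{equation}\label{eq:remainder}
\GSE(\zeta)\ge c_p\,\RS(\zeta)+\frac{c_p\varepsilon_p}2\int_0^1t^{p-1}\big\la(p-1)A_t-B_t,A_t^{-1/2}\big\ra\,dt.
\end{equation}
The integrand is nonnegative by \eqref{eq:hypt}. The statement about $\GSE(Q)$ follows from \eqref{eq:dict}.
\end{proof}

\section{Properties of the extremal models}\label{sec:eq}

In this section we characterize equality in each of the two bounds. By Remark \ref{rem:kernel} it suffices to treat $A>0$. We begin with the lower bound.

\begin{theorem}\label{thm:lowereq}
Assume $p\ge3$, $A>0$ and \eqref{eq:hyp}, and let $\mathcal V_1,\dots,\mathcal V_n$ be the eigenspaces of $A$. Then $\GSE(\zeta)=c_p\,\RS(\zeta)$ if and only if $p$ is an integer, $\zeta=\zeta_p$, and
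\begin{equation}\label{eq:range}
\operatorname{ran}C_p\subset\mathcal V_1^{\otimes p}\oplus\dots\oplus\mathcal V_n^{\otimes p}.
\end{equation}
\end{theorem}

\begin{proof}
Suppose first that $\zeta=\zeta_p$ and $A=\alpha I$, so that $\zeta(I)=\alpha d/p$. Take $r=1$, $L=\ell I$ and $x_1=z\ell$. Then
\[
\cE(\zeta)=d\alpha\ell\Big(1+\frac zp\Big),\qquad\cS=\frac{d\log(1+z)}{z\ell}.
\]
Optimizing over $\ell,z>0$ gives $\GSE(\zeta)\le c_pd\sqrt\alpha$. Under \eqref{eq:range}, formula \eqref{eq:Hzeta} shows that $H_N^\zeta(u)=\sum_iH_N^\zeta(\Pi_iu)$, where $\Pi_i$ is the projection onto $\mathcal V_i$. Each summand is a model on $\mathcal V_i$ of the kind just treated. Maximizing them separately gives $\GSE(\zeta)\le c_p\tr A^{1/2}$, and Theorem \ref{thm:main} gives equality.

Conversely, suppose that equality holds. The integrand in \eqref{eq:remainder} is continuous and nonnegative, so it vanishes. By \eqref{eq:hypt}, $\sum_k(p-k)t^kA^{(k)}=0$ on $(0,1]$. Thus $A^{(k)}=0$ for $k\ne p$, and then $C_k=0$ because $\tr A^{(k)}=k\tr C_k$. Hence $p$ is an integer and $\zeta=\zeta_p$.

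Choose a sequence of grids, and a minimizer on each, along which $\cE(\zeta)+\cS\to2c_p\,\RS(\zeta)$. We use the notation of Lemma \ref{lem:key}, where now $\zeta^\#=p\zeta$ and $Y_0=0$. Since
\[
p\,\cE(\zeta)=\tr L^{-1}+(p-1)\la A,L\ra
\]
is bounded, the eigenvalues of $L$ and of $Y$ stay in a compact subset of $(0,\infty)$. By \eqref{eq:split} and \eqref{eq:square},
\begin{align*}
p\big(\cE(\zeta)+\cS-2c_p\,\RS(\zeta)\big)&\ge\big\la Y,(J-pc_pK^{-1})K(J-pc_pK^{-1})\big\ra\\
&\quad+p^2\big\la Y,K^{-1}\big(\Theta(Z_0-I)-c_p^2I\big)\big\ra.
\end{align*}
The two matrices paired with $Y$ are positive semidefinite, so both tend to zero. As $I\le K\le(1+p/2)I$, Lemma \ref{lem:scalar}(ii) gives $Z_0\to(1+z_p)I$, and then $J\to\theta I$ with $\theta=\sqrt{1+z_p}>1$. Thus
\begin{equation}\label{eq:Llimit}
L\to\theta^{-1}A^{-1/2},\qquad L_0\to\theta A^{-1/2}.
\end{equation}

We now vary the mixture. For a polynomial $\chi$ we have $|\cE(\chi)|\le\tr L_0\cdot\sup_{0\le R\le I}\|\nabla\chi(R)\|_{\mathrm{op}}$. So, along a subsequence, $\cE$ converges to a linear functional $\cE_\infty$ on the polynomials of degree at most $p$, and $\cS$ converges to a number $\cS_\infty$. For a symmetric matrix $W$, consider the pure mixtures
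\[
\zeta_{(s)}(R)=\zeta\big((I+sW)R(I+sW)\big).
\]
By Theorems \ref{thm:formula} and \ref{thm:main}, the function
\[
s\mapsto\cE_\infty(\zeta_{(s)})+\cS_\infty-2c_p\,\RS(\zeta_{(s)})
\]
is nonnegative. It is smooth near $s=0$ and vanishes at $s=0$, so its derivative there is zero. Let $\dot\zeta$ and $\dot A$ be the derivatives of $\zeta_{(s)}$ and $\nabla\zeta_{(s)}(I)$ at $s=0$. For symmetric $R$ and $D$,
\[
\dot\zeta(R)=2\tr\big(W\nabla\zeta(R)R\big),\qquad\la\dot A,D\ra=2\tr(WAD)+2\nabla^2\zeta(I)[W,D].
\]
By \eqref{eq:noether}, $\cE(\dot\zeta)=\la\dot A,L\ra+2\tr(W(L^{-1}-AL))$. The derivative of $2\,\RS(\zeta_{(s)})$ is $\la\dot A,A^{-1/2}\ra$. Using \eqref{eq:Llimit}, we obtain
\[
(c_p-\theta^{-1})\la\dot A,A^{-1/2}\ra=2(\theta-\theta^{-1})\tr(WA^{1/2}).
\]
For $W=I$ we have $\dot A=2pA$, whence $p(c_p-\theta^{-1})=\theta-\theta^{-1}\ne0$. So $\la\dot A,A^{-1/2}\ra=2p\tr(WA^{1/2})$ for every $W$. For $W=A^{-1/2}$ this says that $\nabla^2\zeta(I)[W,W]=(p-1)d$. Since also $\la A,W^2\ra=d$,
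\[
\la C_p,W\otimes W\otimes I^{\otimes(p-2)}\ra=\frac dp=\la C_p,W^2\otimes I^{\otimes(p-1)}\ra.
\]
Let $W_i$ denote $W$ acting on the $i$-th tensor factor. By symmetry, $\la C_p,(W_i-W_l)^2\ra=0$ for all $i,l$. Hence the range of $C_p$ lies in the common kernel of the operators $W_i-W_l$, which is the right side of \eqref{eq:range}.
\end{proof}

\begin{remark}
The mixture $\zeta(R)=R_{11}R_{22}\cdots R_{pp}$ on $\R^p$ has $A=I$, so $\GSE(\zeta)=\sqrt p\,E_0(p)$. This agrees with the asymptotic injective norm of a nonsymmetric Gaussian tensor found in \cite{DM,BS}.
\end{remark}

Equality in the upper bound is a stability condition on the Hessian.

\begin{proposition}\label{prop:uppereq}
Let $\zeta$ be a mixture with $A>0$, and put $\Lambda=A^{1/2}$. Then $\GSE(\zeta)=\RS(\zeta)$ if and only if
\begin{equation}\label{eq:replicon}
\nabla^2\zeta(I)[D,D]\le\tr(\Lambda D\Lambda D)\quad\text{for all }D\ge0.
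\end{equation}
\end{proposition}

\begin{proof}
Assume \eqref{eq:replicon} and let $\tilde\zeta(R)=\frac12\tr(\Lambda R\Lambda R)$. For $0\le R\le I$ and $D=I-R$, Taylor's formula and \eqref{eq:mono} give
\[
\zeta(I)-\zeta(R)\ge\la A,D\ra-\tfrac12\tr(\Lambda D\Lambda D)=\tilde\zeta(I)-\tilde\zeta(R).
\]
The sum in $\cE(\zeta)$ equals $\sum_{j=0}^{r-1}(x_{j+1}-x_j)(\zeta(I)-\zeta(Q_j))$, and $\nabla\tilde\zeta(I)=A$. So $\cE(\zeta)\ge\cE(\tilde\zeta)$. Summation by parts gives $\cE(\tilde\zeta)=\frac12\sum_j\la\Lambda\Delta_j\Lambda,L_{j-1}+L_j\ra$. With $L_{j,s}=L_j+sx_j\Delta_j$, it follows that
\[
\cE(\zeta)+\cS\ge\sum_{j=1}^r\int_0^1\big\la\Delta_j,\Lambda L_{j,s}\Lambda+L_{j,s}^{-1}\big\ra\,ds\ge2\sum_{j=1}^r\la\Delta_j,\Lambda\ra=2\,\RS(\zeta),
\]
where the second inequality is \eqref{eq:square} with $(J,K,\tau)$ replaced by $(\Lambda,L_{j,s},1)$.

If \eqref{eq:replicon} fails for some $D$, then after scaling $D$ down we have $0\le D\le I$ and
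\[
\eta:=\zeta(I)-\zeta(I-D)-\la A,D\ra+\tfrac12\tr(\Lambda D\Lambda D)<0.
\]
Take $r=2$, $Q_1=I-D$ and $L=\Lambda^{-1}-x_2D$ with $x_2$ small, and let $x_1\to0$. Then $\cE(\zeta)+\cS$ tends to
\[
\tr\Lambda+x_2\big(\zeta(I)-\zeta(I-D)-\la A,D\ra\big)+\la\Lambda,I-D\ra-\frac1{x_2}\log|I-x_2\Lambda D|.
\]
This equals $2\tr\Lambda+\eta x_2+O(x_2^2)$, which is less than $2\,\RS(\zeta)$ for small $x_2$.
\end{proof}

\begin{remark}
Condition \eqref{eq:AZ} gives $B\le A$, which implies \eqref{eq:replicon}. Indeed, the operator $\mathcal T$ representing $\nabla^2\zeta(I)$ in the inner product $\tr(\Lambda D\Lambda D')$ preserves positive semidefiniteness, and $\mathcal T(I)=\Lambda^{-1}B\Lambda^{-1}\le I$. So its powers are bounded and its eigenvalues lie in $[-1,1]$.

The converse, which is part of the statement of \cite[Proposition 20]{AZ}, can fail for two copies. Let $\vec\beta_4=(0,1)$ be the only interaction, $\vec h=(h,0)$, $v_1=(1,0)$ and $v_2=(q,\sqrt{1-q^2})$, where $2/3<q^2<1$. Then $A=h^2v_1v_1^T+4v_2v_2^T$ and $B=12v_2v_2^T$, so \eqref{eq:AZ} fails for every $h$. By the Cauchy--Schwarz inequality,
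\[
\nabla^2\zeta(I)[D,D]=12\la v_2,Dv_2\ra^2\le12\la v_2,\Lambda^{-1}v_2\ra^2\tr(\Lambda D\Lambda D).
\]
As $h\to\infty$, we have $12\la v_2,\Lambda^{-1}v_2\ra^2\to3(1-q^2)<1$, so \eqref{eq:replicon} holds for large $h$.
\end{remark}

We finish the section with the statement about tensors.

\begin{proof}[Proof of Proposition \ref{prop:tensor}]
Taking $u=\sqrt N\,U^T$ shows that $w(T)=\GSE(\zeta)$ for the pure mixture with $C_p=TT^T$. Here $A=pT^\flat(T^\flat)^T$ and $B=(p-1)A$, so $\RS(\zeta)=\sqrt p\,\|T^\flat\|_*$ and Theorem \ref{thm:main} gives both inequalities. If $T=\sum_iT_i$ with $T_i\in\mathcal V_i^{\otimes p}$ for mutually orthogonal subspaces $\mathcal V_i$, then $T^\flat(T^\flat)^T=\sum_iT_i^\flat(T_i^\flat)^T$. Hence \eqref{eq:range} is equivalent to the stated decomposition, and the equality case follows from Theorem \ref{thm:lowereq} and Remark \ref{rem:kernel}. In particular the left constant is optimal.

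For the right constant, let $\phi_0,\dots,\phi_n$ be an orthonormal basis of $\R^{n+1}$. Let $T=\sum_{j=1}^nT_j$, where $T_j$ is the symmetrization of $\phi_0^{\otimes(p-2)}\otimes\phi_j^{\otimes2}$, scaled to have norm one. Then $A=\operatorname{diag}((p-2)n,2,\dots,2)$, so
\[
\sqrt p\,\|T^\flat\|_*=\sqrt2\,n+\sqrt{(p-2)n}.
\]
Once $U\phi_0$ is fixed, $\la\mathbf g,U^{\otimes p}T\ra=\sum_{j=1}^n\la U\phi_j,MU\phi_j\ra$, where $M$ is a GOE matrix on $(U\phi_0)^\perp$ with diagonal variance one. Its $n$ largest eigenvalues are $(1+o(1))\sqrt{2N}$ in $L^1$. Thus $w(T)\ge\sqrt2\,n$, and we let $n\to\infty$.
\end{proof}

\section{The Crisanti--Sommers formula for general mixtures}\label{sec:formula}

It remains to prove Theorem \ref{thm:formula}. Let $\nu_N$ be the rotation invariant probability measure on $\mathbb U_N$, and let
\[
F_N(\beta)=\frac1N\E\log\int e^{\beta H_N^\zeta}\,d\nu_N.
\]
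A \emph{path} is a right-continuous nondecreasing map from $[0,1)$ to the positive semidefinite matrices. For a path $\pi\le I$, a square integrable path $g$, and a matrix $\ell>0$, put $M(s)=\ell+sg(s)-\int_0^sg$ and
\[
\Gamma(\pi,g,\ell)=\tr\ell-d-\log|\ell|+\la\ell^{-1},g(0)\ra+\int_0^1\Big(\frac1{s^2}\log\frac{|M(s)|}{|\ell|}-\la g(s),I-\pi(s)\ra\Big)ds.
\]

\begin{theorem}[\cite{HBC}, Corollary 5.2 and Lemmas 2.3 and 2.14]\label{thm:HBC}
For every polynomial mixture and every $\beta>0$, $F_N(\beta)$ converges to
\begin{equation}\label{eq:hopf}
F(\beta)=\frac12\inf_{\pi\le I}\Big\{\beta^2\int_0^1\big(\zeta(I)-\zeta(\pi(s))\big)ds+\sup_g\min_{\ell>0}\Gamma(\pi,g,\ell)\Big\}.
\end{equation}
Moreover, $g\mapsto\min_\ell\Gamma(\pi,g,\ell)$ is continuous in $L^1$.
\end{theorem}

In the notation of \cite[(1.9)--(1.12)]{HBC}, this is the case $a=I$, $h=0$, $q=0$, $t=\beta^2/2$, with $g=2q'$. It extends to all mixtures. Indeed, deleting the degrees above $n$ changes the right side of \eqref{eq:hopf} by at most $\frac12\beta^2\sum_{k>n}\zeta_k(I)$, and the same holds for $F_N(\beta)$ by Jensen's inequality.

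We first put \eqref{eq:hopf} in the form obtained by Ko \cite{Ko2} for convex models. The corresponding equivalence for multi-species models is proved in \cite{CIM}. Consider sequences
\begin{equation}\label{eq:data}
0=s_0<s_1<\dots<s_r=1,\qquad0=Q_0\le\dots\le Q_{r-1}<Q_r=I,
\end{equation}
and put
\[
D_j=\sum_{i>j}s_i\Delta_i,\qquad\cS_*=\sum_{j=1}^{r-1}\frac1{s_j}\log\frac{|D_{j-1}|}{|D_j|}+\log|D_{r-1}|.
\]

\begin{lemma}\label{lem:CS}
With the infimum taken over \eqref{eq:data},
\begin{equation}\label{eq:CSbeta}
F(\beta)=\frac12\inf\Big\{\beta^2\sum_{j=1}^rs_j\big(\zeta(Q_j)-\zeta(Q_{j-1})\big)+\cS_*\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
The function $\Gamma$ is nondecreasing in $\pi$, and the paths $(1-1/n)\pi(\lfloor ns\rfloor/n)\mathbf 1_{\{s\ge1/n\}}$ converge to $\pi$ from below almost everywhere. So in \eqref{eq:hopf} we may assume that $\pi=Q_j$ on $[s_j,s_{j+1})$ for sequences as in \eqref{eq:data}. The first terms of \eqref{eq:hopf} and \eqref{eq:CSbeta} then agree, and we must show that $\sup_g\min_\ell\Gamma=\cS_*$.

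By continuity in $L^1$, we may restrict to step paths $g$ that vanish near $0$. Refining the partition does not change $\cS_*$, so we may take $g=g_j$ on $[s_j,s_{j+1})$ with $g_0=0$. On this interval $M=M_j$, where $M_0=\ell$ and $M_j-M_{j-1}=s_j(g_j-g_{j-1})$. Put $w_j=s_j^{-1}-s_{j+1}^{-1}$ and
\[
U_j=\frac1{s_j}\int_{s_j}^1(I-\pi)=\sum_{i\ge j}\Big(\frac{s_i}{s_j}-1\Big)\Delta_i.
\]
Then $U_j-U_{j+1}=w_jD_j$, $U_1=D_0/s_1-I$ and $U_r=0$. Hence
\[
\int_0^1\la g,I-\pi\ra=\sum_{j=1}^{r-1}\la M_j-M_{j-1},U_j\ra=\sum_{j=1}^{r-1}w_j\la M_j,D_j\ra-\frac{\la M_0,D_0\ra}{s_1}+\tr M_0.
\]
Since $\sum_jw_j=s_1^{-1}-1$ and $\cS_*=s_1^{-1}\log|D_0|-\sum_jw_j\log|D_j|$, we obtain
\[
\Gamma=\cS_*+\frac{\rho_0}{s_1}-\sum_{j=1}^{r-1}w_j\rho_j,\qquad\rho_j=\la M_j,D_j\ra-\log|M_jD_j|-d\ge0.
\]
The choice $\ell=D_0^{-1}$ gives $\rho_0=0$, so $\min_\ell\Gamma\le\cS_*$ for every $g$. Conversely, choose $g_j-g_{j-1}=(D_j^{-1}-D_{j-1}^{-1})/s_j\ge0$. For any $\ell>0$ we then have $M_j=D_j^{-1}+X$ with $X=\ell-D_0^{-1}$, and by Taylor's formula
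\[
\rho_j=\int_0^1(1-t)\tr\Big[\big((D_j^{-1}+tX)^{-1}X\big)^2\Big]dt.
\]
The map $P\mapsto\tr(PXPX)$ is nondecreasing on $P\ge0$, and $D_j\le D_0$. So $\rho_j\le\rho_0$, and $\Gamma\ge\cS_*+\rho_0\ge\cS_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:formula}]
From \eqref{eq:Hzeta},
\[
\E\big(H_N^\zeta(u)-H_N^\zeta(u')\big)^2\le\|u-u'\|^2\sum_kk^2\tr C_k,
\]
where the norm is the Frobenius norm. For $0<\eta\le1/2$, the set $\mathbb U_N$ is covered by at most $(3\sqrt d/\eta)^{dN}$ balls of radius $\eta\sqrt N$ centered in $\mathbb U_N$. By invariance, every such ball has $\nu_N$-measure at least the reciprocal of this number. By Dudley's entropy bound,
\[
\E\sup_{\|u-u'\|\le\eta\sqrt N}\big|H_N^\zeta(u)-H_N^\zeta(u')\big|\le CN\eta\sqrt{\log(1/\eta)},
\]
with $C$ depending only on $\zeta$ and $d$. Restricting the integral in $F_N$ to the ball around a maximizer gives
\[
0\le\frac1N\E\max H_N^\zeta-\frac{F_N(\beta)}\beta\le C\eta\sqrt{\log(1/\eta)}+\frac d\beta\log\frac{3\sqrt d}\eta.
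\]
So $\GSE(\zeta)$ exists and equals $\lim_{\beta\to\infty}F(\beta)/\beta$.

Fix a grid and a point of $\mathscr K(\mathbf x)$. For large $\beta$, test \eqref{eq:CSbeta} with the $r+1$ levels $x_1/\beta,\dots,x_r/\beta,1$ and with the matrices $(I-L/\beta)^{1/2}Q_j(I-L/\beta)^{1/2}$, $0\le j\le r$, followed by $I$. Then $\beta D_j\to L_j$ for $0\le j\le r$, and the expression in braces, divided by $\beta$, tends to $\cE(\zeta)+\cS$. Hence $2\,\GSE(\zeta)\le\cE(\zeta)+\cS$.

Conversely, given sequences as in \eqref{eq:data}, take $x_j=\beta s_j$, the same $Q_j$, and $L=I/\beta$. With $\delta=\beta^{-2}$ we have $L_j=\beta(D_j+\delta I)$, and
\begin{align*}
\beta\cS&=\sum_{j=1}^{r-1}\Big(\frac1{s_j}-1\Big)\log\frac{|D_{j-1}+\delta I|}{|D_j+\delta I|}+\log|D_0+\delta I|+2d\log\beta,\\
\cS_*&=\sum_{j=1}^{r-1}\Big(\frac1{s_j}-1\Big)\log\frac{|D_{j-1}|}{|D_j|}+\log|D_0|.
\end{align*}
Each ratio in the first line is nonincreasing in $\delta$, so $\beta\cS\le\cS_*+\delta\tr D_0^{-1}+2d\log\beta$. By concavity, $\log(|D_{j-1}|/|D_j|)\ge s_j\la D_0^{-1},\Delta_j\ra$. Therefore
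\[
\cS_*\ge\tr D_0^{-1}-d+\log|D_0|\ge\tfrac12\tr D_0^{-1}-d.
\]
Combining these bounds,
\[
\beta\big(\cE(\zeta)+\cS\big)\le(1+2\delta)\Big\{\beta^2\sum_{j=1}^rs_j\big(\zeta(Q_j)-\zeta(Q_{j-1})\big)+\cS_*\Big\}+\tr A+2\delta d+2d\log\beta.
\]
Take the infimum over \eqref{eq:data}, divide by $\beta$, and let $\beta\to\infty$. This gives $\inf_{\mathbf x}\inf_{\mathscr K(\mathbf x)}(\cE(\zeta)+\cS)\le2\,\GSE(\zeta)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABC} A.~Auffinger, G.~Ben~Arous, and J.~\v{C}ern\'y. Random matrices and complexity of spin glasses. {\em Comm. Pure Appl. Math.}, 66(2):165--201, 2013.

\bibitem{AZ} A.~Auffinger and Y.~Zhou. On properties of the spherical mixed vector $p$-spin model. arXiv:2007.06019, 2020.

\bibitem{BS} E.~Bates and Y.~Sohn. Balanced multi-species spin glasses. arXiv:2507.06522, 2025.

\bibitem{HBC} H.-B.~Chen. Free energy of spherical vector spin glasses. arXiv:2611.00710, 2026.

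\bibitem{CIM} H.-B.~Chen, V.~Issa, and J.-C.~Mourrat. The convex structure of the Crisanti--Sommers formula for multi-species spin glasses. arXiv:2612.07384, 2026.

\bibitem{CM} H.-B.~Chen and J.-C.~Mourrat. Free energy of non-convex multi-species spherical spin glasses. arXiv:2609.32710, 2026.

\bibitem{WKC} W.-K.~Chen. The Aizenman--Sims--Starr scheme and Parisi formula for mixed $p$-spin spherical models. {\em Electron. J. Probab.}, 18, no.~94, 2013.

\bibitem{ChenSen} W.-K.~Chen and A.~Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. {\em Comm. Math. Phys.}, 350(1):129--173, 2017.

\bibitem{CS} A.~Crisanti and H.-J.~Sommers. The spherical $p$-spin interaction spin glass model: the statics. {\em Z. Phys. B}, 87(3):341--354, 1992.

\bibitem{DM} S.~Dartois and B.~McKenna. Injective norm of real and complex random tensors I: From spin glasses to geometric entanglement. arXiv:2404.03627, 2024.

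\bibitem{Issa} V.~Issa. Existence and uniqueness of permutation-invariant optimizers for Parisi formula. Preprint, 2024.

\bibitem{JT} A.~Jagannath and I.~Tobasco. Low temperature asymptotics of spherical mean field spin glasses. {\em Comm. Math. Phys.}, 352(3):979--1017, 2017.

\bibitem{Ko1} J.~Ko. Free energy of multiple systems of spherical spin glasses with constrained overlaps. arXiv:1806.09772, 2018.

\bibitem{Ko2} J.~Ko. The Crisanti--Sommers formula for spherical spin glasses with vector spins. arXiv:1911.04355, 2019.

\bibitem{PT} D.~Panchenko and M.~Talagrand. On the overlap in the multiple spherical SK models. {\em Ann. Probab.}, 35(6):2321--2355, 2007.

\bibitem{Tal} M.~Talagrand. Free energy of the spherical mean field model. {\em Probab. Theory Related Fields}, 134(3):339--382, 2006.

\end{thebibliography}
\end{document}
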